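# The Round Complexity of Support Recovery: Tight Bounds for Arithmetic Algorithms under a Decoding Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the restricted isometry property, hard thresholding pursuit and its relatives find the support of an $s$-sparse signal in $O(s)$ iterations, whatever the magnitudes of its entries. We ask whether any efficient algorithm can do with fewer. We study algorithms that alternate real arithmetic with rounds of parallel comparisons. A work parameter $W$ bounds the number, circuit size, degree and coefficient length of the polynomials compared in a round.

We prove that an $R$-round algorithm for Gaussian $m\times d$ designs yields a decoder that corrects $\lceil s/R\rceil-1$ errors in a random linear code over any sufficiently large prime field $\mathbb F_p$. The decoder has size polynomial in $W$ and $\log p$. Suppose that information set decoding has the optimal exponent for such codes, up to a constant factor. Then, at the usual sample size $m\asymp s\log(ed/s)$ with $m\le d/3$, and for $W$ above a fixed polynomial in $d$, the optimal number of rounds is
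$$\Theta\left(1+\frac{s\log(ed/s)}{\log W}\right).$$
This is $\Theta(s)$ for polynomial work and $s\le d^{0.99}$. For comparisons of bounded degree in the measurements, the lower bound needs no hardness assumption. The hard signals have a very large dynamic range, up to $2^{\mathrm{poly}(W)}$ in the main theorem. Algorithms that read the bits of their input are not covered.

## 1 Introduction

We study the recovery of the support of an $s$-sparse signal $\bar{\mathbf x}\in\mathbb R^d$ from a design matrix $\mathbf A\in\mathbb R^{m\times d}$ and the measurements $\mathbf y=\mathbf A\bar{\mathbf x}$. When $\mathbf A$ has the restricted isometry property (RIP), many algorithms solve this problem in a number of iterations that does not depend on the values of the nonzero entries. The bound $O(s)$ is known for CoSaMP [18], subspace pursuit [7], orthogonal matching pursuit [23] and hard thresholding pursuit (HTP) [8, 5]. Shen and Li [22] studied the partial hard thresholding family PHT($r$) [13], which may exchange $r$ indices in each iteration. They gave the bound $O(s\kappa\log\kappa)$, where $\kappa$ is the restricted condition number.

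That bound does not improve with $r$. An algorithm that may replace its whole support receives the same guarantee as one that replaces a single index. The analyses in [5, 22] suggest a reason: they sort the entries by magnitude and identify one group after another. It is natural to ask whether this order is forced. The data $(\mathbf A,\mathbf y)$ determine all the entries at once, and for Vandermonde designs Prony's method finds them together by linear algebra. Is there a similar shortcut for a Gaussian design?

**Contribution.** We show that any such shortcut would decode random linear codes.

1. An $R$-round arithmetic algorithm with work $W$ for Gaussian designs gives a decoder for any $w<s/R$ errors over any prime field with $p\ge1000W^3$. Its size is polynomial in $W$ and $\log p$ (Theorem 1). This reduction is unconditional.
2. If decoding is exponentially hard, then $\Omega(s\log(d/m)/\log W)$ rounds are necessary (Corollary 2). A variant of HTP matches this bound at the usual sample size (Theorem 3 and Corollary 4). A polynomial hardness assumption gives a weaker bound.
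3. For comparisons of bounded degree in $\mathbf y$, such a bound holds without any hardness assumption, for every sufficiently wide design in general position (Theorem 5). This covers PHT($r$) for every $r$.
4. When $m\ge3s\log d$, an unconditional bound for all algorithms of polynomial work would imply a lower bound on arithmetic circuits (Proposition 6).

These results concern algorithms whose cost is independent of the magnitudes in $\bar{\mathbf x}$, as in the upper bounds above. Some large dynamic range is unavoidable in a lower bound, because HTP converges linearly. Our hard signals have a much larger range than this observation requires.

**Related work.** Sparse regression is NP-hard in general [17], and conditional lower bounds are known for ill-conditioned designs [10, 15]. Those results concern total running time. Our instances are easy to solve sequentially.

Mulmuley [16] proved unconditional parallel lower bounds without bit operations for worst-case flow problems, using parametric complexity. The idea of hiding a chain of random blocks, one of which is exposed in each round, comes from oracle lower bounds [19, 1]. Here there is no oracle, since the algorithm holds the entire input. The closest precedent in spirit is due to Rotem and Segev [21], who derived the sequential nature of repeated squaring in the generic ring model from the hardness of factoring. We are not aware of an earlier bound on the rounds of general polynomial-work algorithms that have full access to a Gaussian design.

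### 1.1 Notation

We write $[d]=\{1,\dots,d\}$, $S=\operatorname{supp}(\bar{\mathbf x})$, and $\mathbf a_j$ for the $j$-th column of $\mathbf A$. The vector $\mathbf u_J$ agrees with $\mathbf u$ on $J$ and is zero elsewhere. The set $\operatorname{supp}(\mathbf z,s)$ holds the indices of the $s$ largest magnitudes of $\mathbf z$, with ties broken by index. Logarithms are to base 2.

A Gaussian design has independent $N(0,1)$ entries. We denote by $\delta_K$ the least $\delta$ such that $\big|\frac1m\|\mathbf A\mathbf x\|^2-\|\mathbf x\|^2\big|\le\delta\|\mathbf x\|^2$ for all $K$-sparse $\mathbf x$.

For a polynomial $f$, $\|f\|_1$ is the sum of the absolute values of its coefficients. An arithmetic circuit computes a polynomial from the variables and the constants $0,1$ by the operations $+,-,\times$. Its size is the number of operations.

Throughout the paper,
$$2\le s\le m\le d/3,\qquad d\ge12,\qquad n:=d-s.$$
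In particular, $n\ge8$ and $m\le n/2$.

## 2 Main Results

An iteration of a pursuit algorithm performs linear algebra and then compares numbers. The following model keeps only this structure.

**Definition 1** (Rounds). An *$R$-round algorithm* is a decision tree of depth $R\ge1$. Each internal node carries a finite list of polynomials in the entries of $(\mathbf A,\mathbf y)$, called *tests*. It has one child for each pattern of signs in $\{-,0,+\}$ of these tests. Each leaf carries a subset of $[d]$, which is the output. A randomized algorithm is a distribution over such trees.

**Definition 2** (Work). An algorithm has *work* $W$, for an integer $W\ge d$, if every node has at most $W$ tests and every test $f$ has an arithmetic circuit of size at most $W$, degree at most $W$, and $\|f\|_1\le2^W$.

Such an algorithm *succeeds on Gaussian designs* if it outputs $S$ with probability at least $1/2$ for every fixed $\bar{\mathbf x}$ that has exactly $s$ nonzero entries, all in $[2^{-W^4},2]$.

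Polynomial work allows polynomially many least-squares fits and gradient evaluations in a single round. Indeed, denominators can be cleared by Cramer's rule, and determinants have circuits of polynomial size [3]. The choice of the next tests from the earlier outcomes is free of charge. The notion of success is deliberately weak: there is no noise, and the signal is fixed before the design is drawn.

### 2.1 Lower Bounds from Decoding

Let $p$ be a prime, let $\mathbf H$ be uniform in $\mathbb F_p^{m\times n}$, and let $\mathbf e$ be uniform among the vectors of $\mathbb F_p^n$ with exactly $w$ nonzero entries. We denote by $\mathrm{SD}_p(n,m,w)$ the least size of a Boolean circuit that computes $\mathbf e$ from $(\mathbf H,\mathbf H\mathbf e)$ with probability at least $0.9$. It is infinite if no such circuit exists. This is the syndrome decoding problem for random linear codes.

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. Suppose that an $R$-round algorithm with work $W$ succeeds on Gaussian designs. Then for every integer $w\ge1$ with $Rw<s$ and every prime $p\ge1000W^3$,*
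$$\mathrm{SD}_p(n,m,w)\le(W\log p)^{c_0}.$$

The hardness of decoding over large fields, also known as learning parity with noise over such fields, is a common assumption in cryptography [11, 6, 12]. Prange's information set decoding [20] guesses $m$ columns that contain the support of $\mathbf e$. It needs at least $(n/m)^w$ trials on average. To our knowledge, no algorithm improves this exponent by more than a constant factor.

We state one exponential and one polynomial form of the assumption. For concreteness, let $p_n$ be the least prime above $n^n$.

**Assumption A.** There is $\gamma>0$ such that $\mathrm{SD}_{p_n}(n,m,w)\ge(n/m)^{\gamma w}$ for all large $n$ and all $1\le w\le m\le n/2$.

**Assumption B($a$)**, for $a\in(0,1)$. We have $\mathrm{SD}_{p_n}(n,\lfloor n/2\rfloor,\lceil n^a\rceil)=n^{\omega(1)}$.

We also consider *arithmetic networks* [9], the standard model of parallel computation over the reals. They consist of the constants $0,1$, binary gates $+,-,\times,\div$, sign gates, Boolean gates, and gates that select one of two reals according to a bit. A division by zero counts as a failure. There is no restriction on degrees.

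**Corollary 2.** *The following hold for all large $d$, where $c>0$ depends only on $\gamma$.*

*(i) Under Assumption A, an $R$-round algorithm with work $W$ that succeeds on Gaussian designs has*
$$R\ge c\cdot\frac{s\log(d/m)}{\log W}.$$

*(ii) Under Assumption B($a$), such an algorithm has $R\ge s/\lceil d^a\rceil$ if $W$ is bounded by a fixed polynomial in $d$.*

*(iii) Suppose that an arithmetic network of size $N\ge d$ and depth $T$ recovers the support of every fixed $s$-sparse signal with probability at least $1/2$ over a Gaussian design. Under Assumption A,*
$$T(T+\log N)\ge c\,s\log(d/m).$$

Part (i) gives $\Omega(s)$ rounds for polynomial work whenever $m\le d^{0.99}$. It applies, for example, to $m=s^{10}$ and $d=s^{11}$, where the restricted condition number tends to one. Better conditioning therefore does not remove the factor $s$. Part (iii) gives depth $\Omega(\sqrt s)$ for networks of polynomial size when $s\ge\log^2d$.

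### 2.2 A Matching Algorithm

Extra work can be used to guess $w$ indices in each iteration, as in information set decoding. Let $\mathcal C$ be a family of $s$-subsets of $[d]$ such that every $w$-subset lies in a member of $\mathcal C$. Starting from $\mathbf x^0=\mathbf 0$, consider the following variant of HTP:
$$\begin{aligned}
\mathbf z^t&=\mathbf x^{t-1}+\tfrac1m\mathbf A^\top(\mathbf y-\mathbf A\mathbf x^{t-1}),\\
\Omega^t&=\operatorname{supp}(\mathbf z^t,s),\\
\mathbf x^t&\in\arg\min\big\{\|\mathbf y-\mathbf A\mathbf x\|:\ \operatorname{supp}(\mathbf x)\subset\Omega^t\cup B\text{ for some }B\in\mathcal C\big\}.
\end{aligned}\tag{1}$$

**Theorem 3.** *Assume that $\delta_{4s}\le1/3$ and $1\le w\le s$. For every $s$-sparse $\bar{\mathbf x}$, iteration (1) gives $\mathbf x^t=\bar{\mathbf x}$ at $t=\lceil2s/w\rceil$. For a suitable $\mathcal C$, the support is recovered in $2\lceil2s/w\rceil+1$ rounds with work at most $d^{c_1}(ed/s)^{2w}$, where $c_1$ is an absolute constant.*

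There is an absolute constant $C$ such that a Gaussian design with $m\ge Cs\log(ed/s)$ has $\delta_{4s}\le1/3$ with probability at least $1/2$ [2]. The two bounds therefore meet.

**Corollary 4.** *Suppose that Assumption A holds, and fix $\alpha\in(0,1)$. Let $d$ be large, let $W\ge d^{\max\{2c_1,8\}}$, and let*
$$Cs\log(ed/s)\le m\le\min\{d/3,\ d(s/d)^\alpha\}.$$
*Then the least number of rounds with which an algorithm of work $W$ succeeds on Gaussian designs is*
$$\Theta\left(1+\frac{s\log(ed/s)}{\log W}\right),$$
*with constants that depend only on $\alpha$ and $\gamma$.*

For polynomial work, this is $\Theta(s)$ when $s\le d^{0.99}$, so HTP is optimal up to a constant factor. When $s$ is a small constant fraction of $d$, it is $\Theta(s/\log s)$.

### 2.3 Results without a Hardness Assumption

Most algorithms in use compare quantities that are linear or quadratic in $\mathbf y$. For these we may allow unlimited preprocessing of the design.

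**Theorem 5.** *Let $n\ge16m$, and fix a matrix $\mathbf A$ in which every $m$ columns are linearly independent. Consider a randomized $R$-round algorithm with at most $P$ tests per node. Suppose that each test is a real polynomial in $\mathbf y$ of degree at most $D\ge1$, whose coefficients may depend arbitrarily on $\mathbf A$. If the algorithm recovers the support of every $s$-sparse signal with probability at least $1/2$, then*
$$R\ge\frac{s}{\max\big\{2D,\ \lceil4\log(4Ps)/\log(n/m)\rceil\big\}}.$$

For least squares with a fixed step size, an iteration of PHT($r$) consists of two rounds with at most $d^2$ affine tests each. On such a matrix with $m\le d^{0.99}$, it therefore needs $\Omega(s)$ iterations to reach some $s$-sparse signal, for every $r$. In the same way, a ReLU network of polynomial width that returns every $s$-sparse signal exactly has depth $\Omega(s)$.

The next result shows that bounds on the number and degree of the tests cannot by themselves give Corollary 2. Call a nonzero integer polynomial $Q(\mathbf A,\mathbf y)$ an *equation* if $Q(\mathbf A,\mathbf A\mathbf x)=0$ for all $\mathbf A$ and all $s$-sparse $\mathbf x$. The existence part below is a dimension count in the spirit of Kumar and Volk [14].

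**Proposition 6.** *If $m\ge3s\log d$, there is an equation of degree at most $m^2d+m$. Every equation $Q$ gives a one-round algorithm that recovers the support of each fixed $s$-sparse signal almost surely over a Gaussian design. Its $d$ tests are obtained from $Q$ by fixing one column of $\mathbf A$ to a vector in $\{0,\dots,\deg Q\}^m$.*

Thus, to exclude even one round of polynomial work, one must prove that no equation of polynomial degree and coefficient length has a circuit of polynomial size.

## 3 Proof Sketch

Fix $w\ge1$ with $Rw<s$. Draw disjoint blocks $J_0,\dots,J_R\subset[d]$ uniformly at random, with $|J_t|=w$ for $t<R$ and $|J_R|=s-Rw$. Draw $\mathbf u$ uniformly from $[1,2]^d$. The blocks, $\mathbf u$ and $\mathbf A$ are independent. For a small $\varepsilon>0$, the hard signal is
$$\bar{\mathbf x}=\sum_{t=0}^{R}\varepsilon^t\mathbf u_{J_t}.\tag{2}$$

We would like to show that the tests at depth $t$ reveal nothing about the blocks after $J_t$. Here the root has depth zero. The obstacle is that a test may cancel the contribution of $J_t$ exactly, even though the algorithm does not know this block.

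To describe such cancellation, let $f$ be a nonzero test at depth $t$, and fix a *prefix* $J_0,\dots,J_{t-1}$. Treat $\varepsilon$, $\mathbf A$, $\mathbf u$ and an $m$-vector $\mathbf v$ as variables, and expand
$$f\Big(\mathbf A,\ \sum_{i<t}\varepsilon^i\mathbf A\mathbf u_{J_i}+\varepsilon^t\mathbf v\Big)=\varepsilon^k\,q(\mathbf A,\mathbf u,\mathbf v)+\text{higher powers of }\varepsilon,\qquad q\ne0.\tag{3}$$
The left-hand side is a nonzero polynomial, as one sees by setting $\varepsilon=1$ and $\mathbf u=\mathbf 0$. Hence $k$ and $q$ are well defined. The polynomial $q$ involves only those $u_j$ whose index lies in the prefix.

A *candidate* is a $w$-subset of $[d]$ that is disjoint from the prefix. We say that $f$ *annihilates* a candidate $J$ if $q(\mathbf A,\mathbf u,\mathbf A\mathbf u_J)$ is the zero polynomial. For a deterministic algorithm, let $\theta$ be the largest fraction of candidates annihilated, over all nonzero tests and all prefixes of the corresponding length. In the setting of Theorem 5, we use the same definitions with $\mathbf A$ fixed.

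The first lemma states that annihilation is the only way to advance by more than one block in a round.

**Lemma 7.** *Run a deterministic $R$-round algorithm on the signal (2).*

*(i) If it has work $W$, the design is Gaussian and $\varepsilon=2^{-2W^3}$, then it outputs $S$ with probability at most $RW\theta+1/4$.*

*(ii) If $\mathbf A$ is fixed and each node has at most $P$ real polynomial tests, then the limit superior of this probability as $\varepsilon\to0$ is at most $RP\theta+1/8$.*

Annihilation is an identity between integer polynomials, so it remains true modulo a prime. There, $q$ distinguishes sparse combinations of the columns from uniform vectors. This gives the second lemma.

**Lemma 8.** *If a deterministic $R$-round algorithm with work $W$ has $\theta\ge1/(4RW)$, then $\mathrm{SD}_p(n,m,w)\le(W\log p)^{c_0}$ for every prime $p\ge1000W^3$.*

The two lemmas give Theorem 1. For Theorem 5, we bound $\theta$ directly by linear algebra. Theorem 3 follows from a potential function, which replaces the grouping by magnitude in [5, 22].

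## 4 Conclusion and Future Work

Under Assumption A, we have determined how many rounds arithmetic algorithms need to recover a support from Gaussian measurements, in the range of Corollary 4. For polynomial work and $s\le d^{0.99}$, the linear iteration count of hard thresholding cannot be improved by any algorithm in this model.

Three questions remain. First, we do not obtain a lower bound for Boolean circuits, and we do not know whether noiseless recovery under the RIP is P-complete. Second, for networks of unrestricted degree our depth bound is only about $\sqrt s$. Third, it would be interesting to prove Theorem 1 for signals with dynamic range $2^{O(s\log d)}$.

## References

[1] E. Balkanski and Y. Singer. The adaptive complexity of maximizing a submodular function. *STOC*, 2018.

[2] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 2008.

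[3] S. Berkowitz. On computing the determinant in small parallel time using a small number of processors. *Information Processing Letters*, 1984.

[4] A. Blum, M. Furst, M. Kearns, and R. Lipton. Cryptographic primitives based on hard learning problems. *CRYPTO*, 1993.

[5] J.-L. Bouchot, S. Foucart, and P. Hitczenko. Hard thresholding pursuit algorithms: number of iterations. *Applied and Computational Harmonic Analysis*, 2016.

[6] E. Boyle, G. Couteau, N. Gilboa, and Y. Ishai. Compressing vector OLE. *CCS*, 2018.

[7] W. Dai and O. Milenkovic. Subspace pursuit for compressive sensing signal reconstruction. *IEEE Transactions on Information Theory*, 2009.

[8] S. Foucart. Hard thresholding pursuit: an algorithm for compressive sensing. *SIAM Journal on Numerical Analysis*, 2011.

[9] J. von zur Gathen. Parallel arithmetic computations: a survey. *MFCS*, 1986.

[10] A. Gupte, N. Vafa, and V. Vaikuntanathan. Sparse linear regression and lattice problems. arXiv:2402.14645, 2024.

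[11] Y. Ishai, M. Prabhakaran, and A. Sahai. Secure arithmetic computation with no honest majority. *TCC*, 2009.

[12] A. Jain, H. Lin, and A. Sahai. Indistinguishability obfuscation from well-founded assumptions. *STOC*, 2021.

[13] P. Jain, A. Tewari, and I. Dhillon. Partial hard thresholding. *IEEE Transactions on Information Theory*, 2017.

[14] M. Kumar and B. L. Volk. A polynomial degree bound on equations for non-rigid matrices and small linear circuits. *ITCS*, 2021.

[15] H. Lin, V. Mirrokni, and D. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

[16] K. Mulmuley. Lower bounds in a parallel model without bit operations. *SIAM Journal on Computing*, 1999.

[17] B. Natarajan. Sparse approximate solutions to linear systems. *SIAM Journal on Computing*, 1995.

[18] D. Needell and J. Tropp. CoSaMP: iterative signal recovery from incomplete and inaccurate samples. *Applied and Computational Harmonic Analysis*, 2009, and the accompanying technical report.

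[19] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.

[20] E. Prange. The use of information sets in decoding cyclic codes. *IRE Transactions on Information Theory*, 1962.

[21] L. Rotem and G. Segev. Generically speeding-up repeated squaring is equivalent to factoring: sharp thresholds for all generic-ring delay functions. *CRYPTO*, 2020.

[22] J. Shen and P. Li. Partial hard thresholding: towards a principled analysis of support recovery. *NIPS*, 2017.

[23] T. Zhang. Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Transactions on Information Theory*, 2011.

## A Proof for Section 2

We begin with the two lemmas of Section 3.

**Lemma 9** (Restatement of Lemma 7). *On the signal (2), a deterministic $R$-round algorithm outputs $S$ with probability (i) at most $RW\theta+1/4$, for work $W$, a Gaussian design and $\varepsilon=2^{-2W^3}$; and (ii) at most $RP\theta+1/8+o(1)$ as $\varepsilon\to0$, for a fixed design and at most $P$ tests per node.*

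*Proof.* In case (i), put $P=W$. Fix the blocks and a nonzero test $f$ at depth $t$. The vector $\mathbf A\bar{\mathbf x}$ is the second argument of $f$ in (3) for
$$\mathbf v=\mathbf A\mathbf u_{J_t}+\sum_{i>t}\varepsilon^{i-t}\mathbf A\mathbf u_{J_i}.$$
Substituting this into (3) gives
$$f(\mathbf A,\mathbf A\bar{\mathbf x})=\varepsilon^k(g_f+\varepsilon h_f),\qquad g_f:=q(\mathbf A,\mathbf u,\mathbf A\mathbf u_{J_t}),\tag{4}$$
where $h_f$ is a polynomial in $(\varepsilon,\mathbf A,\mathbf u)$. The polynomial $g_f$ depends on the blocks only through $J_0,\dots,J_t$. It is nonzero unless $f$ annihilates $J_t$. For $f=0$ we put $g_f=0$.

Define the *ideal run* as the path from the root that follows the signs of $g_f(\mathbf A,\mathbf u)$ in place of the signs of $f(\mathbf A,\mathbf y)$. By induction, its node at depth $t$ is a function of $(\mathbf A,\mathbf u,J_0,\dots,J_{t-1})$. Given these variables, $J_t$ is uniform among the sets of its size that avoid the prefix.

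We consider three events.

- $E_1$: for some $t<R$, a nonzero test at depth $t$ of the ideal run annihilates $J_t$. A union bound gives $\Pr(E_1)\le RP\theta$.
- $E_2$: the leaf of the ideal run is labelled $S$. Given $(\mathbf A,\mathbf u,J_0,\dots,J_{R-1})$, this leaf is fixed, while $J_R$ is uniform among $\binom{d-Rw}{s-Rw}\ge n+1$ sets. Hence $\Pr(E_2)\le1/8$.
- $E_3$: some test $f$ in the tree, with $g_f$ a nonzero polynomial, has $\operatorname{sign}f(\mathbf A,\mathbf A\bar{\mathbf x})\ne\operatorname{sign}g_f(\mathbf A,\mathbf u)$.

Outside $E_1\cup E_3$, the actual run coincides with the ideal run. The success probability is therefore at most $RP\theta+1/8+\Pr(E_3)$.

In case (ii), there are finitely many polynomials $g_f$. Almost surely, none of the nonzero ones vanishes at $\mathbf u$. By (4), the signs then agree for all sufficiently small $\varepsilon$. Hence $\Pr(E_3)\to0$.

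In case (i), condition on the blocks. The tree has at most $W3^{WR}$ tests, and each $g_f$ is an integer polynomial of degree at most $2W$ in $(\mathbf A,\mathbf u)$. Let $\tau=(64W^23^{WR})^{-1}$. By Lemma 12 and a union bound, all nonzero $g_f$ satisfy $|g_f|\ge\tau^{2W}$, except with probability at most
$$W3^{WR}\cdot4W\tau=1/16.$$
Moreover, all entries of $\mathbf A$ are at most $W$ in magnitude, except with probability at most $2W^2e^{-W^2/2}\le1/16$.

Each entry of $\mathbf A\bar{\mathbf x}$ is a sum of $s$ monomials in $(\varepsilon,\mathbf A,\mathbf u)$. Hence the polynomial (4) has coefficient sum at most $(2s)^W$ in absolute value, and degree at most $2W$ in $(\mathbf A,\mathbf u)$. Outside the two exceptional events,
$$|h_f|\le(2s)^WW^{2W}\le W^{3W}.$$
Since $R\le W/3$ and $W\ge12$,
$$\log\big(W^{3W}\tau^{-2W}\big)=7W\log W+12W+2W^2R\log3<2W^3.$$
Thus $\varepsilon|h_f|<|g_f|$ for all nonzero $g_f$, and $\Pr(E_3)\le1/8$. $\square$

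**Lemma 10** (Restatement of Lemma 8). *If a deterministic $R$-round algorithm with work $W$ has $\theta\ge1/(4RW)$, then $\mathrm{SD}_p(n,m,w)\le(W\log p)^{c_0}$ for every prime $p\ge1000W^3$.*

*Proof.* Choose a test $f$ at some depth $t$ and a prefix that attain $\theta$. Let $k$ and $q$ be as in (3). Let $I\subset[d]$ be the complement of the prefix, so that $|I|\ge n$.

**Step 1. Evaluation modulo $p$.** We have $k\le tW\le W^2$. Run the circuit for $f$ on the arguments in (3), storing at each gate the coefficients of $\varepsilon^0,\dots,\varepsilon^k$. The inputs cost $O(ms)$ operations, and each gate costs $O((k+1)^2)$. This gives an arithmetic circuit of size $O(W^5)$ for $q$. As in the previous proof, $\deg q\le2W$ and $\|q\|_1\le(2s)^W$.

Let $b\le(2s)^W$ be the greatest common divisor of the coefficients of $q$, and put $\tilde q=q/b$. Then $\tilde q$ is nonzero modulo $p$. To evaluate it over $\mathbb F_p$, lift the inputs to integers, run the circuit for $q$ modulo $bp$, and divide the result by $b$. This takes $(W\log p)^{O(1)}$ bit operations. For every annihilated $J$, the identity
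$$\tilde q(\mathbf A,\mathbf u,\mathbf A\mathbf u_J)=0\tag{5}$$
holds over $\mathbb Z$, and hence over $\mathbb F_p$.

**Step 2. The decoder.** We test one coordinate at a time by rerandomizing it, as in the usual reductions from search to decision [4]. The input is $\mathbf H$ and $\mathbf v=\mathbf H\mathbf e$. Let $E=\operatorname{supp}(\mathbf e)$.

Draw $L=12RW$ independent uniform injections $\pi_1,\dots,\pi_L:[n]\to I$. For each $i\in[n]$ and $l\in[L]$, form a matrix $\mathbf A^{i,l}\in\mathbb F_p^{m\times d}$ as follows. For every $j\ne i$, put column $j$ of $\mathbf H$ in position $\pi_l(j)$. Fill all other positions with fresh uniform columns. Draw the prefix coordinates of $\mathbf u$ uniformly from $\mathbb F_p$, and set
$$\hat E=\big\{i\in[n]:\ \tilde q(\mathbf A^{i,l},\mathbf u,\mathbf v)\ne0\text{ for all }l\in[L]\big\}.$$
Finally, solve $\mathbf H\hat{\mathbf e}=\mathbf v$ with $\operatorname{supp}(\hat{\mathbf e})\subset\hat E$ by Gaussian elimination.

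**Step 3. Correctness.** Each $\pi_l(E)$ is a uniform candidate. Except with probability at most $(1-\theta)^L\le e^{-3}$, some $\pi_l(E)$ is annihilated. For that $l$ and every $i\notin E$, the vector $\mathbf v$ is a combination of the columns of $\mathbf A^{i,l}$ indexed by $\pi_l(E)$. Since $\tilde q$ does not involve the coordinates of $\mathbf u$ in $I$, identity (5) gives $\tilde q(\mathbf A^{i,l},\mathbf u,\mathbf v)=0$. Thus $\hat E\subset E$.

Now let $i\in E$. Column $i$ of $\mathbf H$ enters $\mathbf v$ with a nonzero coefficient and does not appear in $\mathbf A^{i,l}$. Hence the arguments $(\mathbf A^{i,l},\mathbf u,\mathbf v)$ of $\tilde q$ are jointly uniform. By the Schwartz–Zippel lemma, the value is zero with probability at most $2W/p$. Therefore $E\subset\hat E$, except with probability at most
$$wL\cdot2W/p\le24W^3/p\le0.024.$$

The columns of $\mathbf H$ indexed by $E$ are dependent with probability at most $w/p\le0.001$. In total, $\hat{\mathbf e}=\mathbf e$ with probability greater than $0.9$. By averaging, we may fix the random choices of the decoder. The result is a Boolean circuit of size $(W\log p)^{O(1)}$. $\square$

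### A.1 Proof of Theorem 1

*Proof.* Take $\varepsilon=2^{-2W^3}$. Since $R\le W/3$, the nonzero entries of (2) lie in $[2^{-W^4},2]$. The algorithm thus succeeds on this random signal with probability at least $1/2$. By averaging, so does one of its deterministic trees. Lemma 7(i) gives $\theta\ge1/(4RW)$ for that tree, and Lemma 8 applies. $\square$

### A.2 Proof of Corollary 2

*Proof.* (i) Suppose first that $1000W^3>n^n$. Then $\log W\ge\frac16n\log n$ for large $n$, whereas $s\log(d/m)\le n\log n$. The claim follows from $R\ge1$.

Otherwise Theorem 1 applies to $p_n$, and $\log p_n\le1+n\log n\le W^2$. Let $w=\lceil s/R\rceil-1$, so that $Rw<s$. If $w\ge1$, Assumption A gives
$$\gamma w\log(n/m)\le3c_0\log W,$$
and this also holds if $w=0$. Since $n\ge2d/3$ and $d/m\ge3$, we have $\log(n/m)\ge0.6\log(d/m)$. Together with $W\ge d$, this yields
$$\frac sR\le w+1\le\Big(1+\frac{5c_0}{\gamma}\Big)\frac{\log W}{\log(d/m)}.$$

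(ii) Let $w=\lceil n^a\rceil$, and suppose that $Rw<s$. A decoder may ignore rows of $\mathbf H$, so Theorem 1 gives
$$\mathrm{SD}_{p_n}(n,\lfloor n/2\rfloor,w)\le\mathrm{SD}_{p_n}(n,m,w)\le n^{O(1)}.$$
For large $n$, this contradicts Assumption B($a$). Hence $R\ge s/w$.

(iii) By Lemma 13, the network gives a $T$-round algorithm with work $\max\{5N,2^T\}$. Apply part (i) and decrease $c$. $\square$

### A.3 Proof of Theorem 3

*Proof.* Let $e_t=\|\mathbf x^t-\bar{\mathbf x}\|$. Fix $t\ge1$, and write $\Omega=\Omega^t$ and $M=S\setminus\Omega$.

We start with the standard thresholding estimate [8]. By the choice of $\Omega$, we have $\|\mathbf z^t_M\|\le\|\mathbf z^t_{\Omega\setminus S}\|$. Hence
$$\|\bar{\mathbf x}_M\|\le\|(\mathbf z^t-\bar{\mathbf x})_M\|+\|(\mathbf z^t-\bar{\mathbf x})_{\Omega\setminus S}\|\le\sqrt2\,\|(\mathbf z^t-\bar{\mathbf x})_{S\cup\Omega}\|.$$
Moreover, $\mathbf z^t-\bar{\mathbf x}=(\mathbf I-\frac1m\mathbf A^\top\mathbf A)(\mathbf x^{t-1}-\bar{\mathbf x})$ and $|\operatorname{supp}(\mathbf x^{t-1})\cup S\cup\Omega|\le4s$. Therefore
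$$\|\bar{\mathbf x}_M\|^2\le2\delta_{4s}^2e_{t-1}^2\le\tfrac29e_{t-1}^2.\tag{6}$$

Let $\sigma$ be the norm of $\bar{\mathbf x}_M$ after its $w$ largest magnitudes are deleted. Some $B\in\mathcal C$ contains the deleted indices. Comparing $\mathbf x^t$ with the feasible vector $\bar{\mathbf x}_{\Omega\cup B}$ gives
$$\tfrac23e_t^2\le\tfrac1m\|\mathbf A(\mathbf x^t-\bar{\mathbf x})\|^2\le\tfrac1m\|\mathbf A\bar{\mathbf x}_{M\setminus B}\|^2\le\tfrac43\sigma^2.\tag{7}$$
Thus $e_t^2\le2\sigma^2\le\frac49e_{t-1}^2$. In particular, the error never increases.

While $e_t>0$, define
$$\Phi_t=\sum_{j\in S}\min\Big\{1,\ \frac{2w\bar x_j^2}{e_t^2}\Big\}\in[0,s].$$
Every term is nondecreasing in $t$. By (6), the indices in $M$ contribute at most $4w/9$ to $\Phi_{t-1}$.

They contribute at least $w$ to $\Phi_t$. This is clear if $w$ of their terms equal one. Otherwise, no term outside the $w$ largest is truncated, and by (7) these terms sum to $2w\sigma^2/e_t^2\ge w$.

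It follows that $\Phi_t\ge\Phi_{t-1}+5w/9$. Hence $e_t>0$ implies $t\le9s/(5w)$, and so $e_t=0$ at $t=\lceil2s/w\rceil$.

It remains to count rounds and work. A uniform $s$-subset of $[d]$ contains a given $w$-subset with probability $\binom sw/\binom dw\ge(s/(ed))^w$. By a union bound over at most $d^w$ sets, a family $\mathcal C$ of size at most $\lceil(ed/s)^ww\log d\rceil$ exists.

Each iteration uses one round to compare all pairs $(z_i^t)^2,(z_j^t)^2$, and one round to compare the squared residuals of all pairs of members of $\mathcal C$. A final round tests which entries of the last iterate vanish. By Cramer's rule, these quantities are rational functions whose denominators are products of Gram determinants and powers of $m$. The denominators are positive under the RIP. After they are cleared, each test has degree $O(s)$, coefficient sum $d^{O(s)}$ in absolute value, and a circuit of size $d^{O(1)}$ [3]. There are at most $\max\{d^2,|\mathcal C|^2\}$ tests in a round. $\square$

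### A.4 Proof of Corollary 4

*Proof.* We have
$$\log(d/m)\ge\max\{\log3,\ \alpha\log(d/s)\}\ge\tfrac\alpha2\log(ed/s).$$
The lower bound follows from Corollary 2(i) and $R\ge1$.

For the upper bound, apply Theorem 3 with
$$w=\min\Big\{s,\ \Big\lfloor\frac{\log W}{4\log(ed/s)}\Big\rfloor\Big\}.$$
Since $W\ge d^8$, we have $w\ge1$. The work is at most $d^{c_1}\sqrt W\le W$. $\square$

### A.5 Proof of Theorem 5

*Proof.* Let $w$ be the denominator in the claimed bound, and suppose that $Rw<s$. By Lemma 11 below, every tree of the algorithm has
$$\theta\le(m/n)^{w/4}\le1/(4Ps).$$
By Lemma 7(ii), the success probability of each tree on (2) has limit superior at most $3/8$ as $\varepsilon\to0$. By the reverse Fatou lemma, the same holds for the randomized algorithm. This contradicts success with probability at least $1/2$ on every signal. $\square$

**Lemma 11.** *In the setting of Theorem 5, if $w\ge2D$ and $Rw<s$, then $\theta\le(m/n)^{w/4}$.*

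*Proof.* Fix a nonzero test and a prefix. Choose the prefix coordinates of $\mathbf u$ so that $q$ is a nonzero polynomial in $\mathbf v$. Take a nonzero homogeneous part of this polynomial, of degree $l\le D$. If $J$ is annihilated, this part vanishes on the span of $\{\mathbf a_j:j\in J\}$. That is impossible for $l=0$, so assume $l\ge1$.

Let $\Lambda\ne0$ be the associated symmetric $l$-linear form. By polarization, $\Lambda$ vanishes on every $l$-tuple of columns from an annihilated $J$.

Reveal the elements of a uniform candidate $J$ one at a time. We maintain a nonzero multilinear form, initially $\Lambda$. Call a draw $j$ *good* if inserting $\mathbf a_j$ into the first free slot leaves a nonzero form, and in that case insert it. After $l$ good draws, call all later draws good.

The vectors whose insertion gives the zero form lie in a proper subspace of $\mathbb R^m$. Such a subspace contains fewer than $m$ columns. Each draw is uniform among at least $n$ columns, so it is bad with conditional probability at most $\beta:=m/n$.

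If $J$ is annihilated, there are fewer than $l$ good draws, and hence at least $w/2$ bad ones. A union bound over the positions of the bad draws gives
$$\theta\le2^w\beta^{w/2}\le\beta^{w/4},$$
where we used $\beta\le1/16$. $\square$

### A.6 Proof of Proposition 6

*Proof.* Let $a=m^2d$. The polynomials of degree at most $a$ in $\mathbf A$ and at most $m$ in $\mathbf y$ form a space of dimension $\binom{md+a}{md}\binom{2m}{m}$.

For a fixed support of size $s$, the polynomial $Q(\mathbf A,\mathbf A\mathbf x)$ has degree at most $a+m$ in $\mathbf A$ and at most $m$ in the $s$ entries of $\mathbf x$. Its vanishing for all supports therefore amounts to at most
$$d^s\binom{md+a+m}{md}(m+1)^s\le d^{2s}\Big(1+\frac ma\Big)^{md}\binom{md+a}{md}\le e\,d^{2s}\binom{md+a}{md}$$
homogeneous linear conditions with integer coefficients. Since $\binom{2m}{m}\ge2^m\ge d^{3s}>e\,d^{2s}$, there is a nonzero integer solution.

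Now let $Q$ be any equation. For each $j$, choose a vector in $\{0,\dots,\deg Q\}^m$ whose substitution for column $j$ leaves a nonzero polynomial $Q_j$. If $j\notin S$, then $\mathbf y$ is still an $s$-sparse combination of the columns of the modified matrix, so $Q_j$ vanishes. If $j\in S$, then $\mathbf y$ and the columns other than $\mathbf a_j$ have a joint density, so $Q_j$ is almost surely nonzero. $\square$

## B Technical Lemmas

**Lemma 12.** *Let $g$ be a nonzero integer polynomial of degree at most $\Delta$ in independent real random variables whose densities are at most one. Then for all $0<\tau\le1$,*
$$\Pr\big(|g|<\tau^\Delta\big)\le2\Delta\tau.$$

*Proof.* We use induction on the number of variables. A nonzero integer constant has magnitude at least one, which settles the base case.

Write $g=g_l\xi^l+\dots+g_0$, where $\xi$ is the last variable and $g_l\ne0$. Then $\deg g_l\le\Delta-l$. By induction, $|g_l|\ge\tau^{\Delta-l}$ except with probability at most $2(\Delta-l)\tau$. Fix values of the other variables for which this inequality holds. If $|g|<\tau^\Delta$, then $\xi$ is within distance $\tau$ of one of the $l$ complex roots of $g$. This has probability at most $2l\tau$. $\square$

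**Lemma 13.** *For every arithmetic network of size $N\ge d$ and depth $T$ that outputs a subset of $[d]$, there is a $T$-round algorithm with work $\max\{5N,2^T\}$ that has the same output whenever the network does not divide by zero.*

*Proof.* In round $t$ we evaluate the sign gates at depth $t$. The outcomes of the earlier rounds determine all selections on which their arguments depend.

Represent each real value by a numerator and a denominator, using the usual rules for fractions. Each gate costs at most four operations $+,-,\times$. The denominators are nonzero as long as the network does not divide by zero. By induction, both polynomials at depth $l$ have degree at most $2^l$ and coefficient sum at most $2^{2^l-1}$ in absolute value.

The sign of a fraction is the sign of the product of its numerator and denominator. We take this product as the test. The argument of a sign gate has depth at most $T-1$, so the test $f$ has degree at most $2^T$, satisfies $\|f\|_1\le2^{2^T}$, and has a circuit of size at most $4N+1$. Finally, the output of the network is a function of the outcomes of its sign gates, so it can be written on the leaves. $\square$
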